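\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\bcirc}{bcirc}

\title{Regularized Kaczmarz Algorithms for Tensor Recovery\\ without Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Qin proved that the regularized Kaczmarz algorithm for tensor recovery converges linearly in expectation when slices are sampled independently, and they asked for a rate under deterministic control. We prove three such rates under their hypothesis on the objective. First, every sweep through $m$ slices, in any order, contracts the Bregman distance. The loss of order $m$ in the general coordinate descent bound is reduced to order $\log^2m$, and our contraction estimate is optimal up to an absolute constant. Second, if the slices are reshuffled before each sweep, then for systems of full row rank the algorithm also attains the rate of independent sampling up to an absolute constant, however coherent the slices are. Third, every sensing tensor admits one fixed periodic control sequence that attains this rate up to logarithmic factors, for all admissible objectives and all consistent measurements at once.
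\end{abstract}

\section{Introduction}
Multichannel images, videos and similar data are naturally stored as tensors, and often have to be reconstructed from linear measurements. Structure such as sparsity is imposed through a strongly convex, typically nonsmooth, objective $f$. With the t-product $*$, this leads to the model
\begin{equation}\label{eq:model}
\hat\cX=\operatorname*{argmin}_{\cX\in\R^{N_2\times K\times N_3}}f(\cX)\quad\text{s.t.}\quad\cA*\cX=\cB,
\end{equation}
where $\cA\in\R^{N_1\times N_2\times N_3}$ and the system is consistent. Kaczmarz methods suit large instances because an iteration reads only one horizontal slice of $\cA$.

Strohmer and Vershynin \cite{SV} obtained a linear rate for the Kaczmarz method with independently sampled rows. The regularized method was introduced in \cite{LSW}, and Sch\"opfer and Lorenz \cite{SL} proved a linear rate for its randomized version. Chen and Qin \cite{CQ} treated the tensor model. They showed convergence, without a rate, for every control sequence \cite[Theorem 3.3]{CQ}, and linear convergence in expectation for independent sampling and admissible $f$ \cite[Theorem 3.9]{CQ}. Later work covers larger stepsizes and inconsistent systems \cite{DS,SLTW}, momentum \cite{TNL}, and more general row-action schemes \cite{LDY}, again with independent sampling. The experiments in \cite{CQ} favor the cyclic order, and its rate is left there as an open question.

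Sweeps are best understood for quadratic $f$. For the cyclic order, triangular truncation gives bounds that are logarithmic in the number $m$ of rows \cite{Os,OZ15}, and coherent rows can make this order slower than independent sampling by a factor of order $m^2$ \cite{SY}. For reshuffling, there is a general bound that deteriorates with coherence \cite{OZ17}, a bound for the mean iterate \cite{SLY}, and precise rates for special matrices \cite{LW,KLY}. For nonquadratic $f$ one can regard the algorithm as block coordinate descent on the dual and apply Beck and Tetruashvili \cite{BT}, at the price of a factor $m$. The refinements in \cite{SH,LZ,SD} exploit quadratic structure or finer Lipschitz constants. To our knowledge, all bounds for general objectives still lose a power of $m$ in the worst case, for cyclic and for reshuffled orders.

We remove this loss without changing the iteration. Our contributions are as follows.
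\begin{enumerate}
\item We give a contraction factor for every sweep of every control sequence (Theorem \ref{thm:cyc}). It is logarithmic in $m$, and it is optimal up to an absolute constant jointly in $m$, the stepsize and the coherence (Example \ref{ex:sharp}).
\item We show that reshuffled sweeps have a rate with no loss in either $m$ or the coherence (Theorem \ref{thm:rr}). For underdetermined systems of full row rank, it is the rate of \cite[Theorem 3.9]{CQ} up to an absolute constant (Corollary \ref{cor:rr}). The same iterates converge linearly for \emph{every} realization, which independent sampling cannot guarantee.
\item We show that one periodic control sequence, depending only on $\cA$, has this rate deterministically up to logarithmic factors (Theorem \ref{thm:per}).
\end{enumerate}
Our claims of novelty concern nonquadratic objectives.

Section \ref{sec:pre} collects the tools, Section \ref{sec:main} contains the convergence analysis, and Section \ref{sec:special} specializes it to matrix, vector and tensor nuclear norm problems.

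\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. All spaces are finite dimensional. An unmarked norm is the Euclidean (Frobenius) norm of an element or the operator norm of a linear map. The adjoint of $A$ is $A^*$, and $\sigma_{\min}$ denotes the smallest nonzero singular value.

\subsection{Convex Optimization Basics}
Throughout, $f$ is real valued and $\alpha$-strongly convex. Its conjugate $f^*$ then has a $1/\alpha$-Lipschitz gradient. For $\cX=\nabla f^*(\cZ)$, the Bregman distance satisfies
\begin{equation}\label{eq:breg}
D_{f,\cZ}(\cX,\hat\cX):=f^*(\cZ)-\langle\cZ,\hat\cX\rangle+f(\hat\cX)\ge\tfrac\alpha2\|\cX-\hat\cX\|_F^2 .
\end{equation}
A convex function $\Phi$ with $1$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Ne}
\begin{gather}
\tfrac12\|\nabla\Phi(z')-\nabla\Phi(z)\|^2\le\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle\le\tfrac12\|z'-z\|^2,\label{eq:smooth}\\
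\|\nabla\Phi(z')-\nabla\Phi(z)\|^2\le\langle\nabla\Phi(z')-\nabla\Phi(z),z'-z\rangle.\label{eq:coco}
\end{gather}
The next lemma is the usual passage from gradient domination to quadratic growth; see \cite{KNS}.

\begin{lemma}\label{lem:flow}
Let $\psi\ge0$ have a Lipschitz gradient, let $\mu>0$, and suppose $\|\nabla\psi\|^2\ge\mu\psi$ on $\{\psi\le\psi(0)\}$. For each $\theta\in[0,1]$ there is $v$ with $\psi(v)=(1-\theta)^2\psi(0)$ and $\|v\|\le2\theta\sqrt{\psi(0)/\mu}$.
\end{lemma}
\begin{proof}
Follow $\dot v=-\nabla\psi(v)$ from $0$. Then $\psi$ decreases to zero exponentially, and while it is positive the derivative of $\sqrt\psi$ is $-\|\nabla\psi\|^2/(2\sqrt\psi)\le-\frac{\sqrt\mu}2\|\dot v\|$. Integrate until $\sqrt\psi=(1-\theta)\sqrt{\psi(0)}$. For $\theta=1$, take the limit of the curve, which has finite length.
\end{proof}

\subsection{Tensor Basics}
Let $\bcirc(\cA)$ be the block circulant matrix whose first block column, $\operatorname{unfold}(\cA)$, stacks the frontal slices of $\cA$. The t-product and the transpose are defined by
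\[
\operatorname{unfold}(\cA*\cX)=\bcirc(\cA)\operatorname{unfold}(\cX),\qquad\bcirc(\cA^T)=\bcirc(\cA)^T.
\]
The adjoint of $\cX\mapsto\cA*\cX$ is $\cY\mapsto\cA^T*\cY$, whose range we denote by $R(\cA)$. The constraint in \eqref{eq:model} splits into $\cA(i)*\cX=\cB(i)$, $i\in[N_1]$, where the horizontal slices $\cA(i)=\cA(i,:,:)$ are assumed nonzero. By optimality, $\hat\cX=\nabla f^*(\hat\cZ)$ for some $\hat\cZ\in R(\cA)$. Following \cite{DS}, put
\[
\rho=\max_{i}\frac{\|\bcirc(\cA(i))\|^2}{\|\cA(i)\|_F^2}\in[1,N_3].
\]

\subsection{Sampling Basics}
Let $(p_0,\dots,p_{m-1})$ be a uniformly random permutation of $[m]$. Let $\cF_k$ be generated by $p_0,\dots,p_{k-1}$, and let $U_k=\{p_k,\dots,p_{m-1}\}$ be the set of unused indices.

\begin{lemma}\label{lem:wor}
Let $j\le k<m$, let the vectors $u_p$ be $\cF_j$-measurable, and let $\bar u_k$ be their average over $U_k$. Then $\E[\bar u_k\mid\cF_j]=\bar u_j$ and
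\[
\E\|\bar u_k-\bar u_j\|^2\le\frac{k-j}{(m-k)^2}\,\E\|u_{p_j}\|^2 .
\]
\end{lemma}
\begin{proof}
Let $k>j$. Given $\cF_j$, the set $U_k$ is a uniform sample of size $m-k$ from $U_j$. Its mean is unbiased, with variance $\frac{k-j}{(m-k)(m-j-1)}$ times the population variance (see, e.g., \cite[Lemma 1]{MKR}). The population variance is at most $\E[\|u_{p_j}\|^2\mid\cF_j]$, and $m-j-1\ge m-k$.
\end{proof}

We also use the matrix Chernoff inequality in the following form.

\begin{lemma}[{\cite[Theorem 1.1]{Tr}}]\label{lem:ch}
On a space of dimension $n$, let $P\succeq0$ be fixed, let $Q_1,\dots,Q_T\succeq0$ be independent, and set $W=P+\sum_k\E Q_k$. If $Q_k\preceq W/\ell$ surely for all $k$, then $\frac12W\preceq P+\sum_kQ_k\preceq2W$ with probability at least $1-2ne^{-\ell/8}$.
\end{lemma}
To obtain this form, split $P$ into $\lceil\ell\rceil$ equal deterministic summands and conjugate by $W^{-1/2}$ on the range of $W$.

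\section{Tensor Recovery}\label{sec:main}
Starting from $\cZ^{(0)}\in R(\cA)$, the regularized Kaczmarz algorithm of \cite{CQ} iterates
\begin{equation}\label{eq:alg}
\cX^{(k)}=\nabla f^*(\cZ^{(k)}),\qquad
\cZ^{(k+1)}=\cZ^{(k)}+t\,\cA(i(k))^T*\frac{\cB(i(k))-\cA(i(k))*\cX^{(k)}}{\|\cA(i(k))\|_F^2}.
\end{equation}
The indices form a \emph{control sequence} if each one occurs infinitely often. We allow $0<t<2\alpha/\rho$, which includes the range $t<2\alpha/N_3$ of \cite{CQ}, and write
\[
\tau=t\rho/\alpha\in(0,2),\qquad\beta=1-\tau/2,\qquad D_k=D_{f,\cZ^{(k)}}(\cX^{(k)},\hat\cX).
\]
We assume $D_0>0$. By \eqref{eq:breg}, every bound on $D_k$ bounds $\|\cX^{(k)}-\hat\cX\|_F^2$.

If $f$ is admissible in the sense of \cite{CQ}, then by \cite[Lemma 3.6]{CQ} there is $\nu>0$ such that
\begin{equation}\label{eq:EB}
\nu D_{f,\cZ}(\cX,\hat\cX)\le\|\cA*\cX-\cB\|_F^2
\quad\text{if }\cZ\in R(\cA),\ \cX=\nabla f^*(\cZ),\ D_{f,\cZ}(\cX,\hat\cX)\le D_0 .
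\end{equation}
This is the only consequence of admissibility that we use. Our benchmark is the bound for independent indices with probabilities $\|\cA(i)\|_F^2/\|\cA\|_F^2$:
\begin{equation}\label{eq:iid}
\E D_k\le(1-\gamma)^kD_0,\qquad\gamma=\beta t\nu/\|\cA\|_F^2 .
\end{equation}
This is \cite[Theorem 3.9]{CQ}, with $N_3$ sharpened to $\rho$ as in \cite{DS}.

Fix integers $n_i\ge1$ and form a list of $m=\sum_in_i$ slices in which $\cA(i)$ appears $n_i$ times. A \emph{sweep} consists of $m$ consecutive iterations that use each entry of the list once. The cyclic order has $n_i=1$. Every control sequence splits into sweeps, if the list may change from one sweep to the next. We call the list \emph{balanced} if $n_i=\lceil N_1\|\cA(i)\|_F^2/\|\cA\|_F^2\rceil$. In that case $m<2N_1$, and $m=N_1$ when all slices have the same norm.

If entry $p\in[m]$ of the list is $\cA(i)$, define
\[
A_p\cX=\frac{\cA(i)*\cX}{\sqrt\rho\,\|\cA(i)\|_F},\qquad M_p=A_p^*A_p,\qquad A\cX=(A_1\cX,\dots,A_m\cX).
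\]
Thus $\max_p\|A_p\|=1$, and $A^*$ has range $R(\cA)$. Our rates involve
\[
\Lambda=\|A\|^2\in[1,m],\qquad\mu=\frac{\alpha\nu}\rho\min_i\frac{n_i}{\|\cA(i)\|_F^2}.
\]
The number $\Lambda$ measures the coherence of the slices. For the balanced list we have $\beta\tau\mu\ge N_1\gamma$, so $\beta\tau\mu$ is the relative decrease per sweep that we aim for.

In the proofs we set $z_k=\cZ^{(k)}/\alpha$ and $\Phi(z)=\alpha^{-1}D_{f,\alpha z}(\nabla f^*(\alpha z),\hat\cX)$. This function is convex and nonnegative, its gradient is $1$-Lipschitz, and $D_k=\alpha\Phi(z_k)$. If iteration $k$ uses entry $p_k$, then \eqref{eq:alg} reads
\[
z_{k+1}=z_k-\tau A_{p_k}^*r_k,\qquad r_k=A_{p_k}e_k,\qquad e_k=\nabla\Phi(z_k)=\cX^{(k)}-\hat\cX .
\]
From \eqref{eq:smooth} and \eqref{eq:breg} we get the familiar estimates (cf.\ \cite[Proposition 3.2]{CQ})
\begin{equation}\label{eq:desc}
\Phi(z_{k+1})\le\Phi(z_k)-\beta\tau\|r_k\|^2,\qquad\|e_k\|^2\le2\Phi(z_k).
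\end{equation}
All iterates therefore stay in $L=\{z\in R(\cA):\Phi(z)\le D_0/\alpha\}$, and \eqref{eq:EB} implies
\begin{equation}\label{eq:PL}
\|A\nabla\Phi(z)\|^2\ge\mu\Phi(z)\qquad(z\in L).
\end{equation}

\subsection{Convergence Analysis with a Control Sequence}
We first compare the residuals seen during a sweep with the full residual at its start. For quadratic $f$ the two are related by a triangular matrix, whose norm is bounded by the dyadic splitting of Rademacher and Menshov; see \cite{KP,Os,OZ15}. No such matrix exists for general $f$, so we apply the splitting to the trajectory itself.

\begin{proposition}\label{prop:cyc}
Let $\Gamma=\Lambda\log_2(8m/\Lambda)$. If iterations $0,\dots,m-1$ form a sweep, then
\[
\|Ae_0\|^2\le(1+\tau\Gamma)^2\sum_{k<m}\|r_k\|^2 .
\]
\end{proposition}
\begin{proof}
Let $\Lambda_l=\min\{2^l,\Lambda\}$. A stack of at most $2^l$ different entries $A_p$ has squared norm at most $\Lambda_l$. For $k<m$ and $2^l<m$, let $a$ be the largest multiple of $2^{l+1}$ not exceeding $k$. Set $w_k^l=e_{a+2^l}-e_a$ if $k\ge a+2^l$, and $w_k^l=0$ otherwise. Telescoping along the binary expansion of $k$ gives $e_k-e_0=\sum_lw^l_k$.

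Fix $l$ and $a$ with $a+2^l<m$. The vector $w_k^l$ is the same for all $k$ in $J=[a+2^l,a+2^{l+1})\cap[0,m)$. Since $\nabla\Phi$ is $1$-Lipschitz,
\[
\sum_{k\in J}\|A_{p_k}w_k^l\|^2\le\Lambda_l\|z_{a+2^l}-z_a\|^2
=\Lambda_l\tau^2\Big\|\sum_{j=a}^{a+2^l-1}A_{p_j}^*r_j\Big\|^2
\le\Lambda_l^2\tau^2\sum_{j=a}^{a+2^l-1}\|r_j\|^2 .
\]
Sum over $a$, and apply the triangle inequality to $A_{p_k}e_0=r_k-\sum_lA_{p_k}w_k^l$. This gives
\[
\|Ae_0\|\le\Big(1+\tau\sum_l\Lambda_l\Big)\Big(\sum_{k<m}\|r_k\|^2\Big)^{1/2}.
\]
The levels with $2^l\le\Lambda$ contribute at most $2\Lambda$ to $\sum_l\Lambda_l$. There are at most $1+\log_2(m/\Lambda)$ other levels, each contributing $\Lambda$. Hence $\sum_l\Lambda_l\le\Gamma$.
\end{proof}

\begin{theorem}\label{thm:cyc}
Assume \eqref{eq:EB}. If iterations $k,\dots,k+m-1$ form a sweep, in any order, then
\[
D_{k+m}\le\Big(1-\frac{\beta\tau\mu}{(1+\tau\Gamma)^2}\Big)D_k,\qquad\Gamma=\Lambda\log_2\frac{8m}\Lambda .
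\]
\end{theorem}
\begin{proof}
Sum \eqref{eq:desc} over the sweep, then apply Proposition \ref{prop:cyc} and \eqref{eq:PL} at $z_k$.
\end{proof}

\begin{remark}
For $\tau\le1$, the analysis of \cite{BT} gives the relative decrease $\tau\mu/(4+4m\tau^2\Lambda^2)$. Theorem \ref{thm:cyc} replaces $m$ by $\log^2(8m/\Lambda)$, up to constants. The choice $\tau=1/\Gamma$ gives the factor $1-\mu/(5\Gamma)$, which is within one logarithm of the factor $1-\mu/(2\Lambda)$ for a full gradient step. Proposition \ref{prop:cyc} uses only the Lipschitz continuity of $\nabla\Phi$, so it also holds for cyclic block gradient descent on any function with a Lipschitz gradient.
\end{remark}

The next example, in the spirit of the Toeplitz examples of \cite{Os}, shows that the estimate for one sweep is optimal up to an absolute constant.

\begin{example}\label{ex:sharp}
Take integers $1\le n\le m/4$, let $\zeta=e^{2\pi\mathrm i/m}$, and define the $m\times m$ matrix
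\[
G_{jk}=\tfrac12\delta_{jk}+\frac1{2n}\sum_{q=1}^n\zeta^{q(j-k)} .
\]
It is Hermitian with unit diagonal, its eigenvalues are $\frac12$ and $\frac12+\frac m{2n}$, and $G\mathbf1=\frac12\mathbf1$. Let $\cA\in\R^{m\times m\times3}$ have frontal slices $I$, $G^{1/2}$, $\overline{G^{1/2}}$ after the unnormalized Fourier transform along its tubes. Take $K=1$, $\cB=0$, $f=\frac12\|\cdot\|_F^2$ and $n_i=1$. Then $\|\cA(i)\|_F=\rho=\nu=\mu=1$ and $\Lambda=\frac12+\frac m{2n}$. Hence $\Gamma\le\frac mn\log_2(16n)\le\frac{6m}n\ln(n+1)$.

On tensors whose first Fourier slice vanishes, \eqref{eq:alg} is the complex Kaczmarz method for $G^{1/2}x=0$, and $D_k$ is proportional to $\|x_k\|^2$. Let $G_-$ be the strictly lower triangular part of $G$. In the cyclic order, the initial residual $g=G^{1/2}x_0$ and the vector $r$ of observed residuals satisfy $g=(I+\tau G_-)r$. Choose $x_0$ so that $r=\mathbf 1$. Then
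\[
\tfrac12\|x_0\|^2-\tfrac12\|x_m\|^2=\beta\tau m,\qquad\tfrac12\|x_0\|^2=\tfrac12g^*G^{-1}g\ge|\mathbf1^*g|^2/m .
\]
The identity $\sum_{l=1}^{m-1}(m-l)\zeta^{ql}=\frac m2(-1+\mathrm i\cot\frac{\pi q}m)$ gives
\[
\frac{\mathbf1^*g}m=1-\frac\tau4+\frac{\mathrm i\tau}{4n}\sum_{q=1}^n\cot\frac{\pi q}m .
\]
The real part is at least $\frac12$. Since $\cot\frac{\pi q}m\ge\frac m{4q}$, the imaginary part is at least $\tau\Gamma/96$. Therefore $1-D_m/D_0\le10^4\beta\tau\mu/(1+\tau\Gamma)^2$ for every $\tau\in(0,2)$.
\end{example}

\subsection{Convergence Analysis with a Reshuffled Sequence}
A control sequence is \emph{reshuffled} if each sweep uses a new, independent, uniformly random permutation of the list. The proof of \eqref{eq:iid} fails here, because the residual may be concentrated on slices that were already used. The coupling argument for shuffled stochastic gradients in \cite{NJN} needs nonexpansive steps, which \eqref{eq:alg} need not have. We instead test the residual against one fixed dual direction $v$, at one well chosen time.

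\begin{proposition}\label{prop:rr}
Run one uniformly shuffled sweep from a fixed $z_0$, and let $S=\sum_{k<m}\E\|r_k\|^2$. For every fixed $v=(v_1,\dots,v_m)$ and $h\in(0,1)$,
\[
\E\Phi(z_m)-\Phi(z_0-A^*v)\le\kappa\|v\|\sqrt S+\tau S+\frac\tau{1-h}\sqrt{2\Phi(z_0)S},
\qquad\kappa=\frac1{\sqrt h}+\frac{4\sqrt{2\tau h}}{1-h}.
\]
\end{proposition}
\begin{proof}
Let $a_j=\E\|r_j\|^2$, and let $H_j$ be the average of $M_p$ over $p\in U_j$. Given $\cF_j$, each $p_l$ with $l\ge j$ is uniform on $U_j$. Thus
\begin{equation}\label{eq:exch}
\E\|A_{p_l}e_j\|^2=\E\langle H_le_j,e_j\rangle=a_j\qquad(j\le l<m).
\end{equation}
There are at least $hm$ integers in $[0,hm)$, so we can fix a deterministic time $k$ with
\begin{equation}\label{eq:good}
k<hm,\qquad a_k\le S/(hm).
\end{equation}
By \eqref{eq:desc} and convexity,
\begin{equation}\label{eq:split}
\Phi(z_m)-\Phi(z_0-A^*v)\le\Phi(z_k)-\Phi(z_0-A^*v)\le\langle A^*v,e_k\rangle+\langle z_k-z_0,e_k\rangle .
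\end{equation}

\emph{Step 1: movement of the primal iterate.} Let $j\le k$. Since $\Phi(z_k)\le\Phi(z_j)$, the left inequality in \eqref{eq:smooth} gives
\[
\tfrac12\|e_k-e_j\|^2\le\langle e_j,z_j-z_k\rangle=\tau\sum_{l=j}^{k-1}\langle A_{p_l}e_j,r_l\rangle .
\]
By \eqref{eq:exch} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\E\|e_k-e_j\|^2\le2\tau\sum_{l=j}^{k-1}\sqrt{a_ja_l}\le2\tau\sqrt{ka_jS}.
\end{equation}

\emph{Step 2: the first term of \eqref{eq:split}.} Let $b_j$ be the average of $A_p^*v_p$ over $p\in U_j$, so that $A^*v=mb_0$. Since $\E\|v_{p_k}\|^2=\|v\|^2/m$, \eqref{eq:good} yields
\begin{equation}\label{eq:mainterm}
m\,\E\langle b_k,e_k\rangle=m\,\E\langle v_{p_k},r_k\rangle\le\|v\|\sqrt{S/h}.
\end{equation}
To replace $b_k$ by $b_0$, define deterministic times $k=k_0>k_1>\dots>k_{q^*}=0$ as follows. While $k_q>0$, let $k_{q+1}$ minimize $a_j$ over the integers $0\le j<k_q/16$. Then
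\[
k_q\le16^{-q}k,\qquad a_{k_{q+1}}\le16S/k_q .
\]
By Lemma \ref{lem:wor}, $b_{k_{q+1}}-b_{k_q}$ has mean zero given $\cF_{k_{q+1}}$, and its mean square is at most $k_q\|v\|^2/((1-h)^2m^3)$. It is therefore uncorrelated with $e_{k_{q+1}}$. Using \eqref{eq:move},
\begin{align*}
m\,\E\langle b_0-b_k,e_k\rangle
&=m\sum_{q<q^*}\E\langle b_{k_{q+1}}-b_{k_q},\,e_k-e_{k_{q+1}}\rangle\\
&\le\sum_{q<q^*}\frac{\sqrt{k_q}\,\|v\|}{(1-h)\sqrt m}\,\sqrt{8\tau S}\,\Big(\frac k{k_q}\Big)^{1/4}
\le\frac{4\sqrt{2\tau h}}{1-h}\|v\|\sqrt S .
\end{align*}
The last step uses $\sum_q(kk_q)^{1/4}\le2\sqrt k\le2\sqrt{hm}$. Together with \eqref{eq:mainterm}, this gives $\E\langle A^*v,e_k\rangle\le\kappa\|v\|\sqrt S$.

\emph{Step 3: the second term of \eqref{eq:split}.} Write $z_k-z_0=-\tau(\xi_1+\xi_2+\xi_3)$, where
\[
\xi_1=\sum_{j<k}H_ke_j,\qquad\xi_2=\sum_{j<k}(H_j-H_k)e_j,\qquad\xi_3=\sum_{j<k}(M_{p_j}-H_j)e_j .
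\]
Since $H_k\succeq0$, \eqref{eq:exch} and \eqref{eq:good} give
\[
|\E\langle\xi_1,e_k\rangle|\le\sum_{j<k}\sqrt{a_ja_k}\le\sqrt{kSa_k}\le S.
\]
Next, $\E\|M_{p_j}e_j\|^2\le a_j$. Lemma \ref{lem:wor} with $u_p=M_pe_j$ and Minkowski's inequality give
\[
(\E\|\xi_2\|^2)^{1/2}\le\sum_{j<k}\frac{\sqrt{ka_j}}{m-k}\le\frac{k\sqrt S}{m-k}\le\frac h{1-h}\sqrt S .
\]
The summands of $\xi_3$ are martingale differences, so $\E\|\xi_3\|^2\le S$. As $\|e_k\|^2\le2\Phi(z_0)$ by \eqref{eq:desc},
\[
\E\langle z_k-z_0,e_k\rangle\le\tau S+\frac\tau{1-h}\sqrt{2\Phi(z_0)S}.
\]
Taking expectations in \eqref{eq:split} completes the proof.
\end{proof}

\begin{theorem}\label{thm:rr}
Assume \eqref{eq:EB}, and let $c=\max\{\frac1{225},\,1-15\tau^{1/4}\}$. For a reshuffled sequence and all $s\ge0$,
\[
\E\big[D_{(s+1)m}\,\big|\,\cZ^{(sm)}\big]\le\big(1-c\,\beta\tau\min\{\mu,2\}\big)D_{sm}.
\]
\end{theorem}
\begin{proof}
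It suffices to treat one sweep from a fixed $z_0\in L$ with $\Phi(z_0)>0$. Let $\mu'=\min\{\mu,2\}$, and define $u\ge0$ by $\E\Phi(z_m)=(1-\beta u^2)\Phi(z_0)$. We must show $u^2\ge c\tau\mu'$. By \eqref{eq:desc}, $\tau S\le u^2\Phi(z_0)$.

By \eqref{eq:PL}, Lemma \ref{lem:flow} applies to $\psi(v)=\Phi(z_0-A^*v)$ with the constant $\mu'$. Insert the resulting $v$ in Proposition \ref{prop:rr}, divide by $\Phi(z_0)$, and use $\beta\le1$. For all $\theta\in[0,1]$ we get
\[
2\theta-\theta^2\le\frac{2\theta\kappa u}{\sqrt{\tau\mu'}}+2u^2+\frac{\sqrt{2\tau}}{1-h}u .
\]
The choice $\theta=(1-\kappa u/\sqrt{\tau\mu'})_+$ yields
\begin{equation}\label{eq:u}
\Big(1-\frac{\kappa u}{\sqrt{\tau\mu'}}\Big)_+^2\le2u^2+\frac{\sqrt{2\tau}}{1-h}u .
\end{equation}

First take $h=1/9$, so that $\kappa\le6$ and $\sqrt{2\tau}/(1-h)\le9/4$. Suppose $u<\sqrt{\tau\mu'}/15$, and hence $u<2/15$. Then the left side of \eqref{eq:u} exceeds $0.36$, while the right side is below $\frac8{225}+\frac3{10}<0.34$. This contradiction shows $u^2\ge\tau\mu'/225$.

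Now let $\eta=\tau^{1/4}<1/15$ and take $h=1-\eta$, so that $\kappa\le(1+4\sqrt2\eta)/\sqrt{1-\eta}$. We may assume $u^2\le\tau\mu'\le2\eta^4$. The right side of \eqref{eq:u} is then at most $4\eta^4+2\eta^3\le\eta^2$. Hence
\[
\frac{u^2}{\tau\mu'}\ge\frac{(1-\eta)^2}{\kappa^2}\ge(1-\eta)^3(1-4\sqrt2\eta)^2\ge1-15\eta.\qedhere
\]
\end{proof}

For underdetermined systems of full row rank, the cap on $\mu$ costs nothing in comparison with \eqref{eq:iid}.

\begin{corollary}\label{cor:rr}
Assume \eqref{eq:EB}, and let $\bcirc(\cA)$ have full row rank. After $k=sm$ iterations with the reshuffled balanced list,
\[
\E D_k\le(1-cN_1\gamma)^sD_0\le e^{-c\gamma k/2}D_0,
\qquad\text{and surely}\qquad
D_k\le\Big(1-\frac{N_1\gamma}{(1+\tau\Gamma)^2}\Big)^sD_0 .
\]
If the slices have equal norms, then $\E D_k\le e^{-c\gamma k}D_0$.
\end{corollary}
\begin{proof}
In view of Theorems \ref{thm:cyc} and \ref{thm:rr} and $\beta\tau\mu\ge N_1\gamma$, it remains to show $N_1\gamma\le2\beta\tau$. Let $g(\cY)=\alpha\Phi(\cA^T*\cY/\alpha)$. By \eqref{eq:EB}, $\|\nabla g\|^2\ge\nu g$ on $\{g\le D_0\}$. The zero set of $g$ is $\{\cY:\cA^T*\cY\in\partial f(\hat\cX)\}$. It is nonempty, and it is compact by the rank assumption.

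Take a unit tensor $\cU$ supported on slice $i$, and let $\hat\cY$ maximize $\langle\cU,\cdot\rangle$ over the zero set. Then $\hat\cY+\varepsilon\cU$ has distance at least $\varepsilon$ from that set. For small $\varepsilon>0$, Lemma \ref{lem:flow} with $\theta=1$ and \eqref{eq:smooth} give
\[
\frac{\nu\varepsilon^2}4\le g(\hat\cY+\varepsilon\cU)\le\frac{\varepsilon^2\rho\|\cA(i)\|_F^2}{2\alpha}.
\]
Summing over $i$ gives $N_1\nu\le2\rho\|\cA\|_F^2/\alpha$, which is the required inequality.
\end{proof}

Neither proposition uses \eqref{eq:EB}, so we also obtain rates without admissibility. Since $f$ is real valued, $f^*$ grows superlinearly and $L$ is bounded. Hence there is $R_0$ such that every $z\in L$ satisfies $\Phi(z-A^*v)=0$ for some $v$ with $\|v\|\le R_0$.

\begin{corollary}\label{cor:sub}
Let $f$ be any real valued $\alpha$-strongly convex function. After $s\ge1$ sweeps of a fixed list, in arbitrary and in reshuffled order respectively,
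\[
D_{sm}\le\frac{\alpha R_0^2(1+\tau\Gamma)^2}{\beta\tau s},\qquad
\E D_{sm}\le\frac{61(\alpha R_0^2+\tau D_0)}{\beta\tau s}.
\]
\end{corollary}
\begin{proof}
Consider a sweep from $z\in L$ with $\phi=\Phi(z)>0$. Convexity gives $\phi\le R_0\|A\nabla\Phi(z)\|$. By Proposition \ref{prop:cyc}, $\Phi$ decreases by at least $\beta\tau\phi^2/(R_0(1+\tau\Gamma))^2$.

For a shuffled sweep, define $u$ as in the proof of Theorem \ref{thm:rr}. Proposition \ref{prop:rr} with $h=1/9$ gives $1\le2u^2+\frac94u+6R_0u/\sqrt{\tau\phi}$. Whether or not $u\le1$, this implies $1\le u(5+6R_0/\sqrt{\tau\phi})$. By Cauchy--Schwarz, the expected decrease $\beta u^2\phi$ is at least $\beta\tau\phi^2/(61(R_0^2+\tau D_0/\alpha))$.

With Jensen's inequality, both cases give a recursion $\phi_{s+1}\le\phi_s-\phi_s^2/C$ for the (expected) values of $\Phi$. Then $1/\phi_{s+1}\ge1/\phi_s+1/C$ as long as $\phi_{s+1}>0$, so $\phi_s\le C/s$.
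\end{proof}

\subsection{Convergence Analysis with a Fixed Periodic Sequence}
Repeating a single permutation cannot remove the dependence on $\Lambda$, since the slow example in \cite{SY} is invariant under permutations. A period that is longer by one logarithm does suffice.

\begin{theorem}\label{thm:per}
Let $\delta\in(0,1)$ and $N=N_2KN_3$. Choose $T=2^d$ such that $T\ge2m\ell$, where $\ell=8\ln(5TN/\delta)$. Draw $p_0,\dots,p_{T-1}$ independently and uniformly from $[m]$, once, and repeat them periodically. With probability at least $1-\delta$, this is a control sequence with the following property. For all $f$, $\cB$ and $\cZ^{(0)}$ satisfying \eqref{eq:EB}, all $\tau\in(0,2)$ and all $s\ge0$,
\[
D_{(s+1)T}\le\Big(1+\frac Tm\cdot\frac{\beta\tau\mu}{(2+3\tau\ell d^2)^2}\Big)^{-1}D_{sT}.
\]
\end{theorem}
\begin{proof}
Let $H=\frac1m\sum_pM_p$. Let $I$ range over the $T-1$ dyadic subintervals of $[0,T)$ of length at least two, with halves $I^-$ and $I^+$. For an arbitrary sequence $x=(x_0,\dots,x_{T-1})$ of tensors, write $\bar x_J$ for its average over $J$ and define
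\[
Q_I=\sum_{k\in I}\|A_{p_k}x_k\|^2,\qquad\bar Q_I=\sum_{k\in I}\langle Hx_k,x_k\rangle,\qquad V=\sum_I\|\bar x_{I^+}-\bar x_{I^-}\|^2 .
\]
We omit the subscript for the whole interval $[0,T)$. These are quadratic forms in $x$, and $\E Q=\bar Q$.

\emph{Step 1: an event depending only on $\cA$.} We have $x_k-\bar x=\frac12\sum_{I\ni k}\pm(\bar x_{I^+}-\bar x_{I^-})$, a sum of $d$ terms. Thus $\|x_k-\bar x\|^2\le dV/4$. Also $\|A_p\bar x\|^2\le m\langle H\bar x,\bar x\rangle\le m\bar Q/T$. For all $p$ and $k$, therefore,
\[
\|A_px_k\|^2\le\frac{2m}T\bar Q+\frac d2V\le\frac1\ell\Big(\bar Q+\frac{\ell d}2V\Big).
\]
Apply Lemma \ref{lem:ch} in dimension $TN$ with $P=\frac{\ell d}2V$. Apply it also, for each $I$, to the maps $M_{p_k}$, $k\in I$, with $P=\ell\,\mathrm{Id}$. Outside an event of probability at most $4TNe^{-\ell/8}$,
\begin{equation}\label{eq:event}
\bar Q\le2Q+\frac{\ell d}2V\ \text{ for all }x,\qquad\sum_{k\in I}M_{p_k}\preceq2|I|H+\ell\,\mathrm{Id}\ \text{ for all }I .
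\end{equation}
The probability that some entry of the list is never drawn is at most $me^{-T/m}\le Te^{-\ell/8}$. The total failure probability is thus at most $\delta$.

\emph{Step 2: one period of the algorithm.} Assume \eqref{eq:event}, start from any $z_0\in L$, and take $x_k=e_k$. For $j\in I^-$ and $k\in I^+$, let $\xi=e_k-e_j$. By \eqref{eq:coco} and \eqref{eq:event},
\[
\|\xi\|^2\le-\tau\sum_{l=j}^{k-1}\langle A_{p_l}\xi,r_l\rangle
\le\tau\sqrt{2|I|Q_I\langle H\xi,\xi\rangle}+\tau\sqrt{\ell Q_I}\,\|\xi\|.
\]
Hence $\|\xi\|^2\le2\tau\sqrt{2|I|Q_I\langle H\xi,\xi\rangle}+\tau^2\ell Q_I$. The average of $\langle H\xi,\xi\rangle$ over $j$ and $k$ is at most $4\bar Q_I/|I|$, so Jensen's inequality gives
\[
\|\bar x_{I^+}-\bar x_{I^-}\|^2\le4\tau\sqrt{2Q_I\bar Q_I}+\tau^2\ell Q_I .
\]
Summing over each of the $d$ levels yields $V\le d\,(4\tau\sqrt{2Q\bar Q}+\tau^2\ell Q)$. By \eqref{eq:event},
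\[
\bar Q\le2Q+2\tau\ell d^2\sqrt{2Q\bar Q}+\tfrac12\tau^2\ell^2d^2Q\le\tfrac12\bar Q+\big(2+\tfrac92\tau^2\ell^2d^4\big)Q,
\]
so $\bar Q\le(2+3\tau\ell d^2)^2Q$. Finally, \eqref{eq:desc} and \eqref{eq:PL} give $\Phi(z_0)-\Phi(z_T)\ge\beta\tau Q$ and $\bar Q\ge\frac Tm\mu\Phi(z_T)$. These three inequalities prove the claim.
\end{proof}

\begin{remark}
One can take $T=O(m\log(2mN/\delta))$. For the balanced list, the factor per period is at most $\big(1+\frac12T\gamma/(2+3\tau\ell d^2)^2\big)^{-1}$. If $\tau\le1/(\ell d^2)$, it is at most $(1+T\gamma/50)^{-1}$. This is a deterministic counterpart of \eqref{eq:iid}, and it holds even if $f$ and $\cB$ are chosen after the sequence.
\end{remark}

\section{Special Cases}\label{sec:special}
\subsection{Matrix Recovery}
After vectorization, constraints $\langle C_i,X\rangle=b_i$ are the case $K=N_3=1$. Let $f(X)=\frac12\|X\|_F^2+\lambda\|X\|_*$. Then \eqref{eq:EB} holds if the span of the $C_i$ meets the relative interior of $\partial f(\hat X)$ \cite[Theorem 3.9 and Examples 3.3, 3.5, 3.7]{SLTW}. Corollary \ref{cor:sub} applies without this condition. For inpainting from $m$ known pixels we have $\rho=\Lambda=1$. Every cyclic order then has the factor
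\[
1-\frac{t(1-t/2)\nu}{(1+t\log_2(8m))^2}
\]
per sweep, whereas the denominator obtained from \cite{BT} is $4+4mt^2$.

\subsection{Vector Recovery}
Consider $Cx=b$ with unit rows, $f(x)=\frac12\|x\|_2^2+\lambda\|x\|_1$ and $\hat x\ne0$. Let $\tilde\sigma$ be the least value of $\sigma_{\min}$ over the nonzero column submatrices of $C$, and let $|\hat x|_{\min}$ be the smallest nonzero $|\hat x_j|$. Then \eqref{eq:EB} holds with $\nu=\tilde\sigma^2|\hat x|_{\min}/(|\hat x|_{\min}+2\lambda)$; see \cite{SL} and \cite[Example 3.1]{SLTW}. With $t=1$ and $n_i=1$, the reshuffled sparse Kaczmarz method therefore satisfies
\[
\E D_{sN_1}\le\big(1-\min\{\nu,2\}/450\big)^sD_0 .
\]

\subsection{Tensor Nuclear Norm Regularized Minimization}
Let $f(\cX)=\frac12\|\cX\|_F^2+\frac\lambda{N_3}\|\bcirc(\cX)\|_*$. Other normalizations of the tensor nuclear norm only rescale $\lambda$. Here our three theorems need no regularity assumption, and their constants are explicit.

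\begin{lemma}
If $\hat\cX\ne0$ and $\hat\sigma=\sigma_{\min}(\bcirc(\hat\cX))$, then \eqref{eq:EB} holds with
\[
\nu=2\sigma_{\min}^2(\bcirc(\cA))\,\frac{\hat\sigma}{\hat\sigma+4\lambda}.
\]
\end{lemma}
\begin{proof}
Let $\cZ\in R(\cA)$ and $\cX=\nabla f^*(\cZ)$, and let $Z,X,\hat X$ be the block circulant matrices of $\cZ,\cX,\hat\cX$. Singular value thresholding commutes with row and column permutations, so it preserves block circulant structure. Hence $X$ is the thresholding of $Z$ at level $\lambda$, and $Z=X+\lambda W$ with $W\in\partial\|X\|_*$. Thresholding does not enlarge the column space, so $\cX\in R(\cA)$. The same argument gives $\hat\cX\in R(\cA)$; in particular, $\hat\cX$ is the solution of least Frobenius norm. Therefore
\[
\|\cA*\cX-\cB\|_F\ge\sigma_{\min}(\bcirc(\cA))\,\|\cX-\hat\cX\|_F .
\]

Let $\hat X=\sum_j\sigma_ju_jv_j^T$ be a compact singular value decomposition and $y_j=(u_j,v_j)/\sqrt2$. For a matrix $Y$, write $\tilde Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. Let $\Pi$ project onto the eigenspaces of $\tilde X$ with nonpositive eigenvalues, and let $E=X-\hat X$. The matrix $I-\tilde W$ lies between $0$ and $2I$ and vanishes on the range of $I-\Pi$. Thus
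\[
1-u_j^TWv_j=y_j^T(I-\tilde W)y_j\le2\|\Pi y_j\|^2\le\frac2{\sigma_j^2}\|(\tilde X-\sigma_jI)y_j\|^2=\frac{\|Ev_j\|^2+\|E^Tu_j\|^2}{\sigma_j^2}.
\]
It follows that
\[
N_3D_{f,\cZ}(\cX,\hat\cX)=\tfrac12\|E\|_F^2+\lambda\sum_j\sigma_j(1-u_j^TWv_j)\le\Big(\frac12+\frac{2\lambda}{\hat\sigma}\Big)\|E\|_F^2 .
\]
Since $\|E\|_F^2=N_3\|\cX-\hat\cX\|_F^2$, the lemma follows.
\end{proof}

\section{Conclusions and Future Work}
The linear convergence theory of the regularized Kaczmarz algorithm does not depend on independent sampling. Arbitrary sweeps obey an optimal contraction estimate, reshuffled sweeps recover the randomized rate up to a constant, and one fixed periodic sequence recovers it up to logarithms. We have not shown that sweeps are strictly faster than independent sampling, as the experiments in \cite{CQ} suggest for some problems. It also remains open whether reshuffling gives a factor exponentially small in $\mu$ for highly overdetermined systems, and whether the logarithms in Theorem \ref{thm:per} are needed.

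\end{document}
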